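\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\HL}{\mathcal{H}_L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde O}
\newcommand{\nrm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{Exact Lipschitz Extension in Sublinear Time, in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lipschitz regressor predicts by extending its fitted values from the sample to
the test point. The known fast ways of doing so are approximate, or have a cost
exponential in the dimension. We show that in Euclidean space neither concession
is necessary. For every fixed $\gamma>0$, every $L$-Lipschitz real function on
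$n$ points of $\R^D$ has an $L$-Lipschitz extension to all of $\R^D$ that, after
preprocessing polynomial in $n$ and $D$, can be evaluated exactly at every point
in time $n^{\gamma}\,\mathrm{poly}(D)$. Near-quadratic preprocessing already
gives polynomially sublinear query time. Lipschitz extension is thus easier than
nearest neighbor search, provided that the extension is chosen well: under the
Strong Exponential Time Hypothesis, the classical extension formulas cannot even
be closely approximated with these resources.
\end{abstract}

\section{Introduction}
\label{sec:intro}

One of the simplest approaches to nonparametric regression is to fit the data by
a function with a small Lipschitz constant \cite{LB04,GKK17}. It has two stages.
The offline stage replaces the observed labels by nearby values
$y_1,\dots,y_n$ that satisfy $|y_i-y_j|\le L\nrm{x_i-x_j}$ on the sample points.
The online stage extends these values to test points without increasing $L$.

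Such an extension always exists. McShane and Whitney \cite{McS34,Whi34} showed
that
\begin{equation}
\label{eq:UV}
U(x)=\min_{i}\big(y_i+L\nrm{x-x_i}\big),
\qquad
V(x)=\max_{j}\big(y_j-L\nrm{x-x_j}\big)
\end{equation}
are $L$-Lipschitz extensions, and every other one lies between them. Two further
standard choices are the average $(U+V)/2$ and the \emph{least-slope} extension,
whose value at $x$ is the $y$ that minimizes $\max_i|y-y_i|/\nrm{x-x_i}$.
Evaluating any of these directly means reading the whole sample for each
prediction.

Gottlieb, Kontorovich and Krauthgamer \cite{GKK17} avoided this scan by reducing
extension to approximate nearest neighbor search. They compute the least-slope
value to within an additive $\eta$ in time $\eta^{-O(\mathrm{ddim})}\ln n$, where
$\mathrm{ddim}$ is the doubling dimension of the space. Their method has three
limitations. Its cost is exponential in the dimension. Its answers are
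approximate, and $\eta$ enters the risk bound. Finally, its guarantee concerns
one query at a time, and the function that it actually computes is not
Lipschitz. The first two limitations are familiar from nearest neighbor search,
where one of them is believed to be unavoidable, and it is natural to expect the
same here.

\paragraph*{Our contribution}
We remove all three limitations at once for Euclidean spaces. For any $\gamma>0$,
Theorem~\ref{thm:main} gives an $L$-Lipschitz extension $h:\R^D\to\R$ and a data
structure, built in time $\Ot(D^2)\,n^{O(1/\gamma)}$, that returns $h(x)$
\emph{exactly} in time $\Ot(D^4n^\gamma)$. With high probability it is correct on
all of $\R^D$ simultaneously, so the Lipschitz guarantee holds for adversarial
test points too. At one end of the tradeoff, quasipolynomial preprocessing gives
query time polylogarithmic in $n$. Toward the other end,
Theorem~\ref{thm:quad} obtains query time $n^{1-\Omega(\beta)}$ from
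preprocessing time $n^{2+\beta}$, up to factors polynomial in $D$. Nothing is
assumed about the intrinsic dimension, the spread or the distribution of the
points. As far as we know, no exact extension was previously known to admit
preprocessing time $\mathrm{poly}(n,D)$ together with query time
$n^{0.99}\,\mathrm{poly}(D)$.

A new extension formula is needed for this. Under the Strong Exponential Time
Hypothesis (SETH), the corresponding statement fails for nearest neighbor search
\cite{Rub18}, and hence for each of the four formulas above, even if a small
constant relative error is allowed (Theorem~\ref{thm:lower}).

The proof has two main ingredients. The first is geometric. Each pair of sample
points confines the value at $x$ to an interval. The length of this interval can
be arbitrarily small compared with the distances that define it, so approximate
distances say nothing about it. We show that the Lipschitz condition nevertheless
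allows all $n^2$ lengths to be estimated with small \emph{relative} error, from
$O(\ln n)$ bits and three real numbers that depend on $x$. The second ingredient
is a randomly weighted extension formula, which is Lipschitz for every choice of
weights. Its value is determined by a single pair, and the weights ensure that
few other pairs come close to that one. Rough estimates therefore yield a short
list of candidates, which we examine exactly.

The degree of our polynomial is large, so these are results about what is
possible and not yet a practical method. We leave open whether polynomial
preprocessing and polylogarithmic query time can be had together, and whether
there is an analogue for maps into Hilbert space.

\paragraph*{Paper outline}
Section~\ref{sec:tech} fixes the model and states the tools we cite.
Section~\ref{sec:ext} constructs the extension and its data structure.
Section~\ref{sec:reg} reduces the preprocessing time and applies the result to
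regression, and Section~\ref{sec:lower} contains the lower bounds. Two
probabilistic lemmas are proved in the Appendix.

\paragraph*{Related work}
Prediction by Lipschitz extension was developed by von Luxburg and Bousquet
\cite{LB04}, and the closest work to ours is \cite{GKK17}. Zaichyk, Biess,
Kontorovich and Makarychev \cite{ZBKM19} treat vector-valued labels. They extend
to one new point with constant $(1+\eps)L$, in time either linear in $n$ or
$\eps^{-O(D)}$ times a polylogarithm of $n$. The least-slope formula is studied
in \cite{Obe08}. The average $(U+V)/2$ is used for interpolation in \cite{Bel06},
and in the recent regressor of Hong, Ghoukasian and Kratsios \cite{HGK26}, whose
network realizations have linear size. The functions \eqref{eq:UV} can be
evaluated exactly through weighted Voronoi diagrams, but these have size
$n^{\Theta(D)}$ \cite{Aur87}. The interpolation algorithms of Fefferman and
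Klartag \cite{FK09} have logarithmic query time, with dimension-dependent factors
in both the time and the norm.

In high dimension one may substitute the tables of \cite{IM98,KOR00} into the
method of \cite{GKK17}. The space is then roughly $n^{O(1/\eta^2)}$, so the
exponent grows with the precision. Similarly, Cherapanamjeri and Nelson
\cite{CN21} solve a related one-point extension problem, terminal embedding with
distortion $1+\eps$, in time about $n^{1-\Theta(\eps^2)}$. Our exponents involve
no precision parameter.

Several of our tools are borrowed. Tables indexed by short sketches, and their
amplification to all queries, come from \cite{Kle97,IM98,KOR00}. The sign sketch
is from \cite{GW95,Cha02}. Repeated improvement of a candidate, with random
sampling bounding the number of rounds, is used for nearest line search in
\cite{Mah15}. That geometric or exponential random shifts leave few near-ties is
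known from graph decompositions \cite{LS93,MPVX15}. Section~\ref{sec:reg} uses
Seidel's randomized incremental method \cite{Sei91}.

\section{Technical background}
\label{sec:tech}

Throughout, $\nrm{\cdot}$ is the Euclidean norm on $\R^D$, where $D\ge2$. The
number $n\ge8$ is an upper bound on the sample size, and $\delta\in(0,\frac12)$
is a failure probability. The notation $\Ot$ hides a fixed power of
$\ln(nD/\delta)$.

\paragraph*{Envelopes and gaps}
The input consists of points $x_i$ with labels $y_i$, and a number $L>0$ for
which $|y_i-y_j|\le L\nrm{x_i-x_j}$ for all $i,j$. We scale so that $L=1$. For a
point $x$, put
\[
r_i=\nrm{x-x_i},\qquad U_i=y_i+r_i,\qquad V_j=y_j-r_j,\qquad g_{ij}=U_i-V_j ,
\]
omitting the argument $x$ when it is clear. We call $g_{ij}$ the \emph{gap} of
the ordered pair $(i,j)$; the case $i=j$ is allowed. At every point of $\R^D$,
\begin{equation}
\label{eq:gap}
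g_{ij}\ge0
\qquad\text{and}\qquad
g_{ib}+g_{aj}=g_{ij}+g_{ab}.
\end{equation}
The inequality holds because $y_j-y_i\le\nrm{x_i-x_j}\le r_i+r_j$. An extension
is \emph{central} if at every $x$ it lies in the middle third of $[V(x),U(x)]$.
Its worst-case error at $x$, over all Lipschitz functions that fit the data, is
then within a factor $4/3$ of the least possible.

\paragraph*{Model of computation}
We use the usual real RAM of computational geometry, in which arithmetic,
comparisons and roots of constant-degree polynomials have unit cost. The
preprocessing may sample Gaussians. Remark~\ref{rem:bits} discusses bit
complexity.

\paragraph*{Polynomial tests}
Call a function of $O(1)$ real arguments \emph{elementary} if it is computed from
them and from real constants by $O(1)$ arithmetic operations, square roots and
branches on signs. By quantifier elimination, a comparison between two elementary
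functions is decided by the signs of $O(1)$ polynomials of degree $O(1)$ in the
arguments. We use two facts about a family of $N\ge2$ polynomials of degree
$O(1)$.
\begin{itemize}
\item[(P1)] In $m$ variables, the family has at most $(O(N))^m$ sign patterns
\cite{PR93}.
\item[(P2)] In three variables, one can compute in time $N^{O(1)}$ a partition of
$\R^3$ into cells on which every sign is constant, a point in each cell, and a
structure that finds the cell of a given point in time $O(\ln N)$
\cite{Col75,CS90}.
\end{itemize}

\paragraph*{Sign sketches}
Let $Z_1,\dots,Z_k$ be independent standard Gaussian vectors. The \emph{sketch}
$\sigma(u)\in\{0,1\}^k$ of a vector $u$ records which of the
$\langle Z_\ell,u\rangle$ are positive. Write $\widehat{\cos}(u,v)=\cos(\pi H/k)$,
where $H$ is the Hamming distance between $\sigma(u)$ and $\sigma(v)$. For
nonzero $u,v$, each bit differs with probability $\angle(u,v)/\pi$
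\cite{GW95,Cha02}. Hoeffding's inequality therefore gives, for $\eps\ge0$,
\begin{equation}
\label{eq:sketch}
\P\big(\,|\widehat{\cos}(u,v)-\cos\angle(u,v)|\ge\eps\,\big)
\le 2e^{-2k\eps^2/\pi^2}\le 2e^{-k\eps^2/5}.
\end{equation}

\section{Exact Lipschitz extension}
\label{sec:ext}

\begin{theorem}
\label{thm:main}
There is a randomized algorithm that, given an $L$-Lipschitz real function on at
most $n$ points of $\R^D$ and a parameter $\gamma\in[1/\ln n,1]$, selects a
central $L$-Lipschitz extension $h:\R^D\to\R$ and builds a data structure, in
time $\Ot(D^2)\,n^{O(1/\gamma)}$. With probability at least $1-\delta$, the
structure returns $h(x)$ exactly for every $x\in\R^D$, in time
$\Ot(D^4n^{\gamma})$.

If success probability $1-\delta$ is required only for each fixed query
separately, then query time $\Ot(Dn^\gamma)$ suffices.
\end{theorem}

We define $h$ in Section~\ref{sec:construction} and reduce its evaluation to
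finding one pair of sample points. Section~\ref{sec:estimate} shows how to
estimate all gaps with the help of three suitable sample points, and
Section~\ref{sec:descent} shows how to find those points.
Section~\ref{sec:structure} assembles the data structure.

\subsection{Motivation and construction}
\label{sec:construction}

The value $(U+V)/2$ can be found by lowering all the upper bounds $U_i$ and
raising all the lower bounds $V_j$ at the same speed, until two of them meet.
This is hard to compute because very many pairs may meet at almost the same
moment. We therefore give each sample point its own random speed.

Let $\lambda=\lceil\log_2n\rceil$. Draw independent integers
$G_i\in\{0,\dots,\lambda\}$ with $\P(G_i\ge\ell)=2^{-\ell}$ for
$0\le\ell\le\lambda$, and define the \emph{weights}
$\xi_i=1+G_i/\lambda\in[1,2]$. The pair $(i,j)$ meets at time $s_{ij}$ and at
height $h_{ij}$, where
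\[
s_{ij}=\frac{g_{ij}}{\xi_i+\xi_j},
\qquad
h_{ij}=\frac{\xi_jU_i+\xi_iV_j}{\xi_i+\xi_j}.
\]
Put $s=\min_{i,j}s_{ij}$, and call a pair \emph{optimal} at $x$ if it attains
this minimum. Our extension is
\begin{equation}
\label{eq:h}
\framebox{$\displaystyle h(x)=\min_i\,\max_j\ h_{ij}(x).$}
\end{equation}

\begin{lemma}
\label{lem:h}
For any weights in $[1,2]$, the function $h$ is a central $1$-Lipschitz
extension. If $(a,b)$ is optimal at $x$, then $h(x)=h_{ab}(x)$. Moreover,
\begin{equation}
\label{eq:slack}
V_j+\xi_js\ \le\ h\ \le\ U_i-\xi_is\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

\begin{proof}
Each $h_{ij}$ is a fixed convex combination of two $1$-Lipschitz functions.
Minima and maxima preserve the Lipschitz constant, so $h$ is $1$-Lipschitz.

Let $(a,b)$ be optimal and put $z=h_{ab}=U_a-\xi_as=V_b+\xi_bs$. The inequality
$s_{ib}\ge s$ says that $U_i-\xi_is\ge z$, and $s_{aj}\ge s$ says that
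$V_j+\xi_js\le z$. Since
\[
h_{ij}=\frac{\xi_j(U_i-\xi_is)+\xi_i(V_j+\xi_js)}{\xi_i+\xi_j},
\]
we get $h_{aj}\le z\le h_{ib}$ for all $i,j$. Hence $h=z$, and \eqref{eq:slack}
follows. At $x=x_i$ the pair $(i,i)$ is optimal, so $h(x_i)=y_i$. Finally,
$s\le U-h\le U_a-h\le2s$ and likewise $s\le h-V\le2s$, so $h$ is central.
\end{proof}

It remains to find an optimal pair. The next lemma, proved in
Appendix~\ref{app:ties}, says that an optimal pair has few close competitors.

\begin{lemma}
\label{lem:ties}
There is $M=O(D\ln n+\ln\frac1\delta)$ such that, with probability at least
$1-\delta/2$ over the weights, every $x$ with $s(x)>0$ satisfies
\begin{equation}
\label{eq:ties}
\big|\{(i,j):\ s_{ij}<(1+\ell/\lambda)\,s\}\big|\le M^2\,2^{8\ell}
\qquad\text{for all integers }\ell\ge1 .
\end{equation}
For a single fixed $x$, one may take $M=O(\ln\frac n\delta)$.
\end{lemma}

\subsection{Estimating the gaps}
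\label{sec:estimate}

Our estimates are made relative to three sample points $x_a,x_b,x_c$, which we
call \emph{anchors}.

\paragraph*{Rotating the query}
For each pair $(a,b)$, fix a line that contains $x_a$ and $x_b$, with unit
direction $v$. In cylindrical coordinates about this line, write
\[
x=x_a+tv+wp,\qquad x_i=x_a+t_iv+w_ip_i ,
\]
where $w,w_i\ge0$, and $p,p_i$ are unit vectors orthogonal to $v$. Points on the
line receive a fixed default unit vector. Then
\begin{equation}
\label{eq:cyl}
r_i^2=\bar r_i^{\,2}+ww_i\psi_i,
\qquad\text{where}\quad
\bar r_i=\sqrt{(t-t_i)^2+(w-w_i)^2},\quad \psi_i=\nrm{p-p_i}^2 .
\end{equation}
The term $\bar r_i$ depends on $x$ only through the two numbers $t,w$, and we
will handle it exactly. The following lemma bounds what is left by gaps rather
than by distances.

\begin{lemma}
\label{lem:rotate}
For all $i,j$, we have $(r_i-\bar r_i)+(r_j-\bar r_j)\le g_{ij}+g_{ab}$.
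\end{lemma}

\begin{proof}
Rotate $x$ about the line to $x'=x_a+tv+wp_i$. The distances to $x_a$ and $x_b$
are unchanged, and the distance to $x_i$ becomes $\bar r_i$. Gaps are nonnegative
at $x'$ as well, so
\[
0\le g_{ib}(x')=g_{ib}(x)-(r_i-\bar r_i).
\]
Rotating toward $x_j$ instead gives $r_j-\bar r_j\le g_{aj}(x)$. Add the two
inequalities and use \eqref{eq:gap}.
\end{proof}

\paragraph*{Sketching the direction}
Given the third anchor $c$, let $\rho=\nrm{p-p_c}=\sqrt{\psi_c}$ and
$d_i=\nrm{p_i-p_c}$. Following the law of cosines and \eqref{eq:cyl}, define
\begin{equation}
\label{eq:estimates}
\begin{aligned}
\hat\psi_i&=\rho^2+d_i^2-2\rho d_i\,\widehat{\cos}(p-p_c,\,p_i-p_c),
&\qquad
\hat r_i&=\sqrt{\bar r_i^{\,2}+ww_i\hat\psi_i},\\
\hat g_{ij}&=y_i-y_j+\hat r_i+\hat r_j,
&
\hat s_{ij}&=\hat g_{ij}/(\xi_i+\xi_j).
\end{aligned}
\end{equation}
Note that $\hat\psi_i\ge0$. Once the anchors and the $k$ bits $\sigma(p-p_c)$ are
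fixed, all these estimates are elementary functions of $(t,w,\rho)$.

Let $\eps_i$ be the absolute error of the cosine estimate in $\hat\psi_i$, with
$\eps_i=0$ if $\rho d_i=0$. If the Gaussian vectors are independent of the query
and the anchors, then $\eps_i$ obeys the tail bound \eqref{eq:sketch}. Call $c$
\emph{good} if $\psi_c\le4\min_i\psi_i$, and call $(a,b)$ \emph{good} if
$g_{ab}\le4\min_{i,j}g_{ij}$.

\begin{lemma}
\label{lem:estimate}
The following hold for all $i,j$.
\begin{itemize}
\item[(i)] $|\hat\psi_i-\psi_i|\le3\eps_i(\psi_i+\psi_c)$.
\item[(ii)] If $c$ is good, then
$|\hat g_{ij}-g_{ij}|\le15\max\{\eps_i,\eps_j\}\,(g_{ij}+g_{ab})$.
\item[(iii)] If $c$ and $(a,b)$ are good, then
$|\hat g_{ij}-g_{ij}|\le75\max\{\eps_i,\eps_j\}\,g_{ij}$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $d_i\le\rho+\sqrt{\psi_i}$, we have $2\rho d_i\le3\psi_c+\psi_i$. This
proves (i).

If $c$ is good, then (i) gives $|\hat\psi_i-\psi_i|\le15\eps_i\psi_i$. The
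function $\phi(u)=(\bar r_i^{\,2}+ww_iu)^{1/2}-\bar r_i$ is concave and
nondecreasing on $[0,\infty)$, and $\phi(0)=0$. Thus $\phi(\theta u)$ lies
between $\phi(u)$ and $\theta\phi(u)$ for all $\theta,u\ge0$, and
\[
|\hat r_i-r_i|=|\phi(\hat\psi_i)-\phi(\psi_i)|
\le15\eps_i\,\phi(\psi_i)=15\eps_i(r_i-\bar r_i).
\]
Lemma~\ref{lem:rotate} now gives (ii). Part (iii) follows because
$g_{ab}\le4g_{ij}$.
\end{proof}

\subsection{Finding good anchors}
\label{sec:descent}

Parts (i) and (ii) of Lemma~\ref{lem:estimate} have the same form, and each lets
us pass from a poor anchor to a better one. Moving to a \emph{random} better
anchor keeps the number of steps independent of the spread of the data.

Consider a set $E$ of at most $n^2$ elements with costs $\kappa_e\ge0$. A
\emph{probe} at $e_0\in E$ produces estimates $\hat\kappa_e$ for all $e\in E$. It
is \emph{accurate} if
$|\hat\kappa_e-\kappa_e|\le\frac1{15}(\kappa_e+\kappa_{e_0})$ for all $e$. A
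\emph{descent} starts at a fixed element and performs at most $T=5\lambda+1$
rounds. In each round it probes the current element $e_0$ and forms
\begin{equation}
\label{eq:B}
B=\{e:\ \hat\kappa_e<\kappa_{e_0}/3\}.
\end{equation}
If $B$ is empty, it stops. Otherwise it moves to the first element of $B$ in a
fresh uniformly random ordering of $E$.

\begin{lemma}
\label{lem:descent}
The probability that all probes of a descent are accurate, and yet it ends at an
element of cost more than $4\min_e\kappa_e$, is at most $n^{-3}$.
\end{lemma}

\begin{proof}
For an accurate probe, direct substitution gives
\begin{equation}
\label{eq:sandwich}
\{e:\kappa_e<\kappa_{e_0}/4\}\ \subseteq\ B\ \subseteq\
\{e:\kappa_e<\kappa_{e_0}/2\}.
\end{equation}
So if $B$ is empty, then $\kappa_{e_0}\le4\min_e\kappa_e$.

Let $X_\ell$ be the size of $B$ in round $\ell$ if that round takes place and the
first $\ell$ probes are accurate, and let $X_\ell=0$ otherwise. Suppose that
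$X_\ell>0$, that round $\ell$ moves from $e_0$ to $e_1\in B$, and that the next
probe is accurate. By \eqref{eq:sandwich}, every $e$ in the next set has
$\kappa_e<\kappa_{e_1}/2<\kappa_{e_0}/4$. It therefore belongs to $B$ and is
strictly cheaper than $e_1$. As $e_1$ is uniform in $B$, we get
$\E X_{\ell+1}\le\frac12\E X_\ell$. Hence
$\P(X_T>0)\le n^22^{-5\lambda}\le n^{-3}$. If all probes are accurate and
$X_T=0$, then some round found $B$ empty.
\end{proof}

\subsection{The data structure}
\label{sec:structure}

Set
\[
c_0=\frac1{5\cdot225^2},\qquad
k=\Big\lceil\frac{40\ln n}{c_0\gamma}\Big\rceil,\qquad
K=\big\lceil2^{15}\lambda M^2n^\gamma\big\rceil .
\]
With this notation, \eqref{eq:sketch} reads
\begin{equation}
\label{eq:tail}
\P(\eps_i\ge u/225)\le2e^{-c_0ku^2}\quad\text{for }u\ge0,
\qquad\text{and}\qquad e^{-c_0k}\le n^{-40}.
\end{equation}

\paragraph*{The search}
Given $(a,b)$, an \emph{inner descent} is a descent over the indices $c$, with
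costs $\psi_i$ and estimates $\hat\psi_i$. A \emph{search} for the query $x$ has
three steps.
\begin{enumerate}
\item Run a descent over pairs, with costs $g_{ij}$. To probe a pair $(a,b)$,
choose $c$ by an inner descent and use the estimates $\hat g_{ij}$.
\item For the resulting pair $(a,b)$, choose $c$ by one more inner descent. Form
the list of the $K$ pairs with the smallest $\hat s_{ij}$ (all pairs, if there
are fewer).
\item Compute $s_{ij}$ exactly for $(a,b)$ and for every listed pair, and return
the best.
\end{enumerate}
Ties are broken lexicographically. A search uses at most $(T+1)^2$ sets of
estimates. Each of these uses has its own Gaussian vectors and its own random
ordering, all drawn independently during preprocessing.

\paragraph*{Tabulation}
The search never computes the estimates themselves. From each set it needs only
the first element of \eqref{eq:B}, if there is one, or else the list of Step~2.
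We store these answers in advance.

Fix one of the uses, a triple $(a,b,c)$, and a string in $\{0,1\}^k$ standing for
$\sigma(p-p_c)$. The estimates \eqref{eq:estimates} are now elementary functions
of $(t,w,\rho)$. So are the thresholds $\psi_c/3$ and $g_{ab}/3$, since
$r_a=\bar r_a$ and $r_b=\bar r_b$. The required answer is thus determined by
$O(n^4)$ comparisons of elementary functions of three variables. Apply (P2) to
the corresponding polynomials, and store the answer with each cell in the region
$w,\rho\ge0$. Building all the tables takes time
$D\,2^kn^{O(1)}=D\,n^{O(1/\gamma)}$.

For a query, computing $(t,w,\rho)$ and $\sigma(p-p_c)$ and looking up the answer
takes time $O(Dk)$. A whole search therefore takes time
\begin{equation}
\label{eq:time}
O(T^2Dk+KD)=\Ot(DM^2n^\gamma).
\end{equation}

\paragraph*{Correctness and runtime analysis}
We first treat a single query.

\begin{lemma}
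\label{lem:search}
Fix $x$ and the weights, and suppose that $s(x)=0$ or \eqref{eq:ties} holds. Then
the search returns an optimal pair with probability at least $3/4$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:estimate}, an inner probe is accurate when all its $\eps_i$ are
at most $1/225$. The same is true of a probe of a pair, provided its anchor $c$
is good. There are at most $T+2$ descents. By \eqref{eq:tail} and
Lemma~\ref{lem:descent}, the anchors $(a,b)$ and $c$ of Step~2 are both good,
except with probability
\[
(T+1)^2\cdot2n\cdot n^{-40}+(T+2)\,n^{-3}\le1/8 .
\]
Condition on a run that has reached good anchors. If $s=0$, then $g_{ab}=0$ and
$(a,b)$ is optimal. So assume that $s>0$, and fix an optimal pair $e^*$. The
Gaussian vectors used for the list are independent of the run so far.

Call a pair $e$ a \emph{rival} if $\hat s_e\le\hat s_{e^*}$, and put
$u_e=\min\{1,\ s_e/s-1\}$. Let $\Delta$ be $75$ times the largest $\eps_i$ among
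the at most four indices in $e$ and $e^*$. If $e$ is a rival, then
Lemma~\ref{lem:estimate}(iii) gives $(1-\Delta)s_e\le(1+\Delta)s$, and so
\[
\Delta\ge\frac{s_e-s}{s_e+s}\ge\frac{u_e}3 .
\]
By \eqref{eq:tail}, the pair $e$ is a rival with probability at most
$8e^{-c_0ku_e^2}$.

The pairs with $u_e=1$ contribute at most $8n^2\cdot n^{-40}\le1$ to the expected
number of rivals. For $0\le\ell<\lambda$, the bound \eqref{eq:ties} shows that
the pairs with $\ell/\lambda\le u_e<(\ell+1)/\lambda$ contribute at most
\[
M^22^{8(\ell+1)}\cdot8e^{-c_0k\ell^2/\lambda^2}
\le2^{11}M^2\exp\Big(6\ell-\frac{c_0k\ell^2}{\lambda^2}\Big)
\le2^{11}M^2\exp\Big(\frac{9\lambda^2}{c_0k}\Big)
\le2^{11}M^2n^\gamma .
\]
The last step uses $\lambda\le2\ln n$. The expected number of rivals is thus at
most $2^{12}\lambda M^2n^\gamma\le K/8$. With probability at least $7/8$ there
are at most $K$ rivals, counting $e^*$ itself, and then $e^*$ is on the list.
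\end{proof}

Keep the weights fixed and build $R$ independent copies of the search tables. A
query runs all $R$ searches and keeps the pair with the smallest $s_{ij}$, so one
success is enough. The following lemma is proved in Appendix~\ref{app:all}.

\begin{lemma}
\label{lem:all}
Suppose that the weights satisfy \eqref{eq:ties} at every $x$ with $s(x)>0$. For
a suitable $R=\Ot(D)$, with probability at least $1-\delta/2$, every $x\in\R^D$
has a copy that returns an optimal pair.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:ties} and~\ref{lem:all}, with probability at least $1-\delta$
the structure finds an optimal pair $(a,b)$ for every $x$. It outputs
$h_{ab}(x)$, which equals $h(x)$ by Lemma~\ref{lem:h}. Both $M$ and $R$ are
$\Ot(D)$. The preprocessing time is therefore $\Ot(D^2)\,n^{O(1/\gamma)}$, and by
\eqref{eq:time} the query time is $\Ot(D^4n^\gamma)$. For the last assertion, use
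$M=O(\ln\frac n\delta)$ and $R=O(\ln\frac1\delta)$, and apply
Lemma~\ref{lem:search} to each copy.
\end{proof}

\begin{rem}
\label{rem:bits}
The result does not depend on unbounded precision. The Gaussian coordinates may
be rounded to $O(\ln(nD))$ bits. For a fixed query this changes a relevant sketch
bit with probability at most $1/4$, and Appendix~\ref{app:all} needs only success
probability $1/2$. The cosines may be rounded to within $1/k$, which affects only
constants. For rational inputs, every test then involves algebraic numbers of
bounded degree, and costs time polynomial in the bit length of the coordinates
and labels and in $\ln(nD)$.
\end{rem}

\section{Regression algorithm}
\label{sec:reg}

The direct computation of the Lipschitz constant of $n$ labeled points takes
quadratic time. We now show that slightly more than this is enough for exact
prediction in sublinear time.

\begin{theorem}
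\label{thm:quad}
There is an absolute constant $c_1>0$ with the following property. For every
$\beta\in(0,1]$, an $L$-Lipschitz real function on $n$ points of $\R^D$ can be
preprocessed in time $\Ot(D^2n^{2+\beta})$ so that, with probability at least
$1-\delta$, a fixed central $L$-Lipschitz extension is evaluated exactly at every
$x\in\R^D$ in expected time $\Ot(D^4n^{1-c_1\beta})$.
\end{theorem}

\begin{proof}
Let $C\ge2$ bound the exponent $O(1/\gamma)$ of Theorem~\ref{thm:main} at
$\gamma=\frac12$. Split the sample into $O(n/m)$ blocks of size at most
$m=4\lceil n^{\beta/C}\rceil$. Draw the weights once for the whole sample, now
with $\lambda=\lceil\log_2(2m)\rceil$, and define $h$ by \eqref{eq:h}.
Lemma~\ref{lem:h} still applies. For every union of one or two blocks, build the
structure of Section~\ref{sec:structure} with these weights, size bound $2m$,
$\gamma=\frac12$ and failure probability $\delta/n^2$. This takes time
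$\Ot(D^2n^2m^C)=\Ot(D^2n^{2+\beta})$. With probability at least $1-\delta$, every
one of these structures always returns an optimal pair for its own points.

Given $x$, insert the blocks in random order, and maintain a pair $(a,b)$ that is
optimal among the points inserted so far. When a block $A$ arrives, query its
union with the block of $a$, and its union with the block of $b$. Suppose that
neither contains a better pair. Then $s_{ib}\ge s_{ab}$ and $s_{aj}\ge s_{ab}$
for all inserted $i,j$, including those in $A$. By \eqref{eq:gap},
\[
g_{ij}=g_{ib}+g_{aj}-g_{ab}\ge(\xi_i+\xi_j)\,s_{ab},
\]
so $(a,b)$ is still optimal. Otherwise the optimum has strictly decreased, and
every optimal pair meets $A$. We find one by querying the union of $A$ with each
earlier block.

Condition on the set of the first $\ell$ blocks, and fix an optimal pair for
them. A decrease at step $\ell$ requires the last block to meet this pair, which
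has probability at most $2/\ell$. Each step thus makes $O(1)$ queries in
expectation. The total expected time is $O(n/m)\cdot\Ot(D^4\sqrt m)$, which
proves the claim with $c_1=1/(2C)$. By Lemma~\ref{lem:h}, the output does not
depend on the insertion order.
\end{proof}

\paragraph*{Risk bounds}
Let $(X_i,Y_i)_{i\in[n]}$ be an iid sample from a distribution on
$\R^D\times[0,1]$, and let $\HL$ be the class of $L$-Lipschitz functions
$\R^D\to[0,1]$. For $q\in\{1,2\}$, write $\mathcal R(h)=\E|h(X)-Y|^q$ for the
risk, and $\mathcal R_n(h)$ for its empirical version. The offline stage of
\cite{GKK17} is based on the convex program
\begin{equation}
\label{eq:program}
\framebox{$
\begin{array}{lll}
\textrm{Minimize} & \frac1n\sum_{i}|z_i-Y_i|^q & \\[2pt]
\textrm{subject to} & |z_i-z_j|\le L\nrm{X_i-X_j} & \forall i,j\in[n]\\
& 0\le z_i\le1 & \forall i\in[n].
\end{array}$}
\end{equation}

\begin{corollary}
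\label{cor:erm}
Given an optimal solution of \eqref{eq:program}, an exact minimizer $\hat h$ of
$\mathcal R_n$ over $\HL$ can be evaluated at all points within the bounds of
Theorem~\ref{thm:main} or Theorem~\ref{thm:quad}. With probability at least
$1-\delta$ over the sample,
\[
\mathcal R(\hat h)\le\mathcal R_n(\hat h)+2\,\mathrm{Rad}_n
+3\sqrt{\frac{\ln(2/\delta)}{2n}},
\]
where $\mathrm{Rad}_n$ is the empirical Rademacher complexity of the loss class
of $\HL$.
\end{corollary}

\begin{proof}
Extend the values $z_i$ and truncate the extension to $[0,1]$. The result lies in
$\HL$. It minimizes $\mathcal R_n$, because every member of $\HL$ restricts to a
feasible solution. The inequality is the standard uniform bound over $\HL$
\cite[Theorem 3.1]{MRT12}.
\end{proof}

The estimates of $\mathrm{Rad}_n$ by the doubling dimension in
\cite[Section 5]{GKK17} apply unchanged, and the additive term $4(2q-1)\eta$ that
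pays there for approximation is absent. The intrinsic dimension still governs how
many samples are needed, but it no longer enters the prediction time as a
separate factor.

\section{Lower bounds}
\label{sec:lower}

We show that the classical formulas cannot replace \eqref{eq:h}, and that the
exponent $2$ in Theorem~\ref{thm:quad} is optimal for central extensions.

\begin{theorem}
\label{thm:lower}
Assume SETH for randomized algorithms, and ignore factors polynomial in $D$.
\begin{itemize}
\item[(i)] For all $C\ge1$ and $\eps\in(0,1)$ there is $\eta>0$ such that no data
structure with preprocessing time $O(n^C)$ and query time $O(n^{1-\eps})$
evaluates $U$ within relative error $\eta$. The same holds for $V$, for
$(U+V)/2$, and for the least-slope extension.
\item[(ii)] For every $\eps>0$, no data structure with preprocessing time
$O(n^{2-\eps})$ and query time $O(n^{1-\eps})$ evaluates a central extension,
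even when it is given a valid bound $L$.
\end{itemize}
\end{theorem}

\begin{proof}
We use two consequences of SETH for sets $A,B$ of $N$ vectors in $\{0,1\}^m$,
where $m=O(\ln N)$. For every $\eps'>0$, time $O(N^{2-\eps'})$ does not suffice
to detect an orthogonal pair in $A\times B$ \cite{Wil05}. Nor does it suffice to
approximate the closest pair in $A\times B$ within a factor $1+\eta'$, for some
$\eta'=\eta'(\eps')>0$ \cite[Theorem 4.1]{Rub18}. In both statements the constant
in $m$ depends on $\eps'$.

(i) Translate and scale the cube so that its vertices lie on the unit sphere.
Given $P\subseteq A$, label the points of $P$ by $0$ and the origin by $1$. The
Lipschitz constant is $1$. At a unit vector $x$ whose distance from $P$ is
$d\le2$, we have $U=d$ and $V=0$, and the least-slope value is $d/(1+d)$. So $U$,
$(U+V)/2$ and the least-slope value, known within relative error $\eta$, each
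determine $d$ within relative error $O(\eta)$. For $V$, negate the labels. Now
split $A$ into sets $P$ of size $n=\lceil N^{1/(2C)}\rceil$, preprocess each, and
query each with all of $B$. This approximates the closest pair in time
$O(N^{3/2}+N^{2-\eps/(2C)})$, up to polylogarithmic factors. For small enough
$\eta$, that is a contradiction.

(ii) Assume that $m\ge4$, and put $H=m-\frac12$, $F=m+\frac12$ and $r=1/(4F)$.
Then $F^2=H^2+2m$. In $\R^{3m+1}$, give label $0$ to $(a,\mathbf 1-a,\mathbf 0,0)$
for each $a\in A$, and label $F$ to $(-b,\mathbf 0,\mathbf 1-b,H)$ for each
$b\in B$. The squared distance between these two points is
$F^2+2\langle a,b\rangle$, so the labels are $1$-Lipschitz. For each $b\in B$,
query $x=(-b,\mathbf 0,\mathbf 1-b,H-r)$. Here $V(x)=F-r$.

If $b$ is orthogonal to some $a\in A$, then
$U(x)\le\sqrt{(H-r)^2+2m}\le F-r/2$, because $u\mapsto\sqrt{u^2+2m}$ has slope at
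least $\frac12$ on $[H-r,H]$. If not, then every point with label $0$ is at
distance at least $\sqrt{F^2+2}-r\ge F+r$ from $x$. In that case $U(x)=F+r$, and
a central value is at least $F-r/3$. Hence $N$ queries detect an orthogonal pair,
in total time $O(N^{2-\eps})$ up to polylogarithmic factors.
\end{proof}

\appendix

\section{Few near-ties}
\label{app:ties}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
The values $h(x)$ and $s(x)$ depend on the weights, so we first replace them by
free parameters. For $x\in\R^D$, $z\in\R$ and $\tau>0$, put
\[
\theta_i=\lambda\Big(\frac{U_i(x)-z}{\tau}-1\Big).
\]
Let $M_0\ge1$. For an integer $1\le\ell\le\lambda$, call $(x,z,\tau,\ell)$
\emph{bad} if no index has $G_i>\theta_i$, while at least $12M_02^\ell$ indices
have $G_i>\theta_i-\ell$.

We claim that a fixed tuple is bad with probability at most $2^{-M_0}$. Let
$\mu=\sum_i\P(G_i>\theta_i)$. If $\mu\ge M_0$, then the first condition has
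probability at most $e^{-M_0}$. Suppose instead that $\mu<M_0$. An untruncated
geometric variable has tail $Q(\theta)=\min\{1,2^{-\lfloor\theta\rfloor-1}\}$,
and
\[
\P(G_i>\theta-\ell)\le Q(\theta-\ell)\le2^\ell Q(\theta)
\le2^\ell\big(\P(G_i>\theta)+2^{-\lambda}\big).
\]
The count in the second condition therefore has mean at most
$2^\ell(\mu+1)\le2M_02^\ell$. By the Chernoff bound, a sum of independent
indicators reaches a level $u$ that is at least six times its mean with
probability at most $2^{-u}$. This proves the claim.

For a given $\ell$, the event that the tuple is bad depends on $(x,z,\tau)$ only
through the truth values of $\theta_i<j$, for all $i$ and all integers
$0\le j\le2\lambda$. This inequality reads
$\nrm{x-x_i}<z-y_i+\tau(1+j/\lambda)$. It is decided by the signs of two
polynomials of degree at most two in $(x,z,\tau)$, which do not involve the
weights. By (P1), there are only $n^{O(D)}$ distinct events. For a suitable
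$M_0=O(D\ln n+\ln\frac1\delta)$, a union bound shows that no tuple is bad, with
probability at least $1-\delta/4$. The same holds with $z-V_i(x)$ in place of
$U_i(x)-z$. If $x$ is fixed, only two variables remain, and
$M_0=O(\ln\frac n\delta)$ suffices.

Assume that no tuple of either kind is bad, and take $z=h(x)$ and
$\tau=s=s(x)>0$. By \eqref{eq:slack}, the numbers
\[
\alpha_i=\frac{U_i-z}{s}-\xi_i=\frac{\theta_i-G_i}{\lambda},
\qquad
\alpha'_j=\frac{z-V_j}{s}-\xi_j
\]
are nonnegative. In particular, no index has $G_i>\theta_i$. Hence for every
integer $\ell\ge1$, at most $12M_02^\ell$ indices have $\alpha_i<\ell/\lambda$;
for $\ell>\lambda$ this is trivial, as $2^\ell>n$. The same bound holds for the
$\alpha'_j$. Finally,
\[
\frac{s_{ij}}s=1+\frac{\alpha_i+\alpha'_j}{\xi_i+\xi_j}
\ge1+\frac{\alpha_i+\alpha'_j}4 .
\]
So $s_{ij}<(1+\ell/\lambda)s$ forces both $\alpha_i$ and $\alpha'_j$ below
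$4\ell/\lambda$. This leaves at most $(12M_02^{4\ell})^2$ pairs, and we take
$M=12M_0$.
\end{proof}

\section{Correctness for all queries}
\label{app:all}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
We use the $\eps$-net theorem in the following form \cite{BEHW89}. Consider a
family of events, each of probability at least $\frac12$, that cuts out at most
$\Pi$ subsets from any $2R$ outcomes, where $R\ge16$. Then $R$ independent
outcomes hit every event in the family, except with probability at most
$2\Pi\,2^{-R/4}$.

Here an outcome $\omega$ consists of the Gaussian vectors and orderings of one
copy. The event indexed by $x$ is that this copy returns an optimal pair for $x$.
By Lemma~\ref{lem:search}, it has probability at least $\frac12$.

Fix $\omega$. Whether the copy succeeds on $x$ is determined by three kinds of
tests: the sketch bits, the comparisons that define the stored answers, and the
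comparisons among the exact values $s_{ij}$. Over all uses, anchors and bit
strings, there are $N=2^kn^{O(1)}$ such tests. For fixed anchors, $t$ is affine
in $x$ and $w^2$ is quadratic in $x$. For a fixed vector $u$, the product
$w\langle p,u\rangle$ is affine in $x$, and $\rho^2=2-2\langle p,p_c\rangle$.
Thus every test compares two elementary functions of $O(1)$ polynomials of degree
at most two in $x$. It is therefore decided by the signs of $O(1)$ polynomials of
degree $O(1)$ in $x$.

Applying (P1) to the polynomials of $2R$ outcomes gives $\Pi\le(O(RN))^D$. The
failure probability is at most $\delta/2$ for a suitable
$R=O(D\ln(DN)+\ln\frac1\delta)$. Since $\ln N=O(k)=O(\ln^2n)$, we have
$R=\Ot(D)$.
\end{proof}

\end{document}
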